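\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\title{\LARGE \bf The Limits of Day-Ahead Virtual Bidding in\\ Multi-Stage Settlement Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two settlements, competition among virtual bidders removes the efficiency loss caused by strategic inelastic loads. We show that a single intraday session breaks this guarantee, even with quadratic costs, truthful generators and perfect forecasts. Suppose that $n$ sessions follow the day-ahead market, $L$ loads bid quantities in every session, and virtual bidders choose day-ahead from $m<n$ products that are fixed independently of generator costs. As the number of virtual bidders grows, the best possible worst-case normalized loss lies between $1/(4[(L+1)^2+mL(L-1)])$ and $1/(4[L^2+m(L-1)^2])$. Up to an absolute constant, the lower bound holds for every number of virtual bidders. For $L\ge2$, the standard virtual bid can close the spread between day-ahead and real-time prices while multiplying the loss by a factor exponential in $n$. In contrast, one product indexed to generator flexibility restores efficiency in the limit.
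\end{abstract}

\section{Introduction}

Wholesale electricity is traded in a sequence of markets that runs from the day before delivery to real time. As delivery approaches, fewer generators can still change their output. A large buyer can exploit this sequence by postponing part of its purchase, which lowers the early price and moves production to units that should not have been needed \cite{borenstein}. A common remedy is \emph{virtual bidding}, in which financial participants take day-ahead positions that are reversed automatically in real time \cite{hogan}.

You, Gayme and Mallada \cite{ygm} made this argument precise for two settlements and quadratic costs. In their model a zero price spread is equivalent to efficiency. With $L$ strategic loads and $V$ virtual bidders, the equilibrium spread is proportional to $1/(L+V+1)$, so the excess cost falls like $1/(L+V+1)^2$. They also observe that virtual bidding makes the loads themselves buy \emph{less} day-ahead. This is harmless when the next chance to trade is in real time. It matters when intraday sessions lie in between, because the loads can then use the postponed demand to move other prices.

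Related equilibrium analyses, including those of learning virtual bidders \cite{mather}, strategic generators \cite{bansal} and prosumers \cite{koumpis}, also have two settlements. Arbitrage is known to fall short of efficiency under seller market power \cite{ito}, uncertain supply \cite{morales}, or approximations in the clearing algorithms \cite{parsons}. Closest to our subject, Capponi \emph{et al.} \cite{capponi} extend \cite{ygm} to random demand and supply function bidding, again with two settlements. They show that virtual trading aligns prices without aligning quantities. On the other side, repeated trading rounds are known to strengthen competition among Cournot players \cite{allaz}. One might therefore expect intraday sessions and virtual bidding to reinforce each other.

In this paper we determine how far the guarantee of \cite{ygm} extends beyond two settlements. We keep its quadratic costs, truthful generators, perfect forecasts and quantity bids, and let $n$ sessions follow the day-ahead market. Bids may have either sign. Virtual bids are still placed day-ahead, but the market designer may offer any menu of products, each of which is unwound over the later sessions on its own schedule. We solve the resulting dynamic game for every menu. To our knowledge, no efficiency bounds for virtual bidding were previously known in this setting.

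The analysis gives three results. \emph{First}, if every session is the last one for some generator, then the loss vanishes as $V\to\infty$ exactly when the menu contains one particular product, which depends on generator costs (Theorem~\ref{thm:index}). \emph{Second}, and this is our main result, a menu of $m<n$ products that does not depend on costs has a limiting worst-case normalized loss of at least
\[
\frac{1}{4\,[(L+1)^2+mL(L-1)]}.
\]
A simple menu attains this bound within a factor $(1+1/L)^2$ for all $m<n$ (Theorem~\ref{thm:main}), and no finite number of virtual bidders beats it by more than an absolute constant factor (Theorem~\ref{thm:finite}). \emph{Third}, intraday sessions and standard virtual bids can defeat each other. We give a market in which either remedy alone drives the loss to zero, while one virtual bidder keeps it bounded away from zero as sessions are added (Theorem~\ref{thm:dec}). This recalls Hart's observation that opening a market can be harmful when markets remain incomplete \cite{hart}, although the cause here is market power.

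Section~\ref{sec:model} sets up the market and Section~\ref{sec:game} finds its equilibrium. Section~\ref{sec:limits} proves the lower bounds, Section~\ref{sec:num} illustrates them, and Section~\ref{sec:end} concludes.

\section{Electricity Market Model}\label{sec:model}

Consider sessions $k=0,1,\dots,n$ with $n\ge1$. Session $0$ is the day-ahead market and session $n$ is the real-time market. Generator $i$ truthfully reports its cost $\frac{a_i}{2}g_i^2+b_ig_i$ for output $g_i$, where $a_i>0$. The set of generators that can be rescheduled in session $k$ is $\mathcal G_k$, with $\mathcal G_0\supseteq\mathcal G_1\supseteq\dots\supseteq\mathcal G_n\neq\emptyset$. Output bounds, which are assumed in \cite{ygm} not to bind, are omitted. The case $n=1$ is the market of \cite{ygm}.

\subsection{Multi-Stage Settlement}

Let $Q_k$ be the net load cleared in session $k$, so that $\sum_kQ_k$ equals the total demand $d>0$. In session $k$ the operator changes the total output of $\mathcal G_k$ by $Q_k$ at least cost. The price $\lambda_k$ is the resulting common marginal cost of these generators. For $k\ge1$ they all enter the session with marginal cost $\lambda_{k-1}$, and hence
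\begin{equation}\label{eq:price}
\lambda_0=\alpha_0Q_0+\beta,\qquad \lambda_k=\lambda_{k-1}+\alpha_kQ_k,\qquad
\alpha_k:=\Big(\sum_{i\in\mathcal G_k}\frac1{a_i}\Big)^{-1},
\end{equation}
where $\beta:=\alpha_0\sum_{i\in\mathcal G_0}b_i/a_i$. The \emph{slopes} satisfy $0<\alpha_0\le\dots\le\alpha_n$, and every such vector $\alpha$ arises from some set of generators. We call $1/\alpha_k$ the \emph{flexibility} left in session $k$. The load still uncleared when session $k$ opens is
\[
R_k:=Q_k+\dots+Q_n,\qquad R_0=d,\quad R_{n+1}=0 .
\]

\subsection{Market Efficiency}

The social cost is smallest when all of $d$ is cleared day-ahead. The excess over this minimum has a simple form.

\begin{lemma}\label{lem:loss}
The social cost exceeds its minimum by $\frac12\sum_{k=1}^n(\alpha_k-\alpha_{k-1})R_k^2$.
\end{lemma}
\begin{proof}
Let $\Phi_k$ be the cost of clearing $Q_0,\dots,Q_{k-1}$ in their sessions and all of $R_k$ in session $k$. Then $\Phi_0$ is the minimum and $\Phi_n$ is the actual cost. Starting from the schedule reached after $Q_{k-1}$, the remaining $R_k$ costs $\lambda_{k-1}R_k+\frac12\alpha_{k-1}R_k^2$ if it is added to session $k-1$, and $\lambda_{k-1}R_k+\frac12\alpha_kR_k^2$ if it is cleared in session $k$. Thus $\Phi_k-\Phi_{k-1}=\frac12(\alpha_k-\alpha_{k-1})R_k^2$.
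\end{proof}

We divide by $\frac12\alpha_0d^2$ and work with the \emph{normalized loss}
\begin{equation}\label{eq:loss}
\ell:=\frac{1}{\alpha_0d^2}\sum_{k=1}^n(\alpha_k-\alpha_{k-1})R_k^2 .
\end{equation}
When all $b_i$ are zero, $1+\ell$ is the ratio of the social cost to its minimum. For $n=1$, Corollary~2 of \cite{ygm} gives
\begin{equation}\label{eq:two}
\ell=\frac{\theta(1-\theta)}{(L+V+1)^2},\qquad \theta=\frac{\alpha_0}{\alpha_1}.
\end{equation}
The worst case of a two-stage market without virtual bidders is therefore $1/(4(L+1)^2)$.

\section{Strategic Load Participants and Virtual Bidders}\label{sec:game}

A \emph{virtual position} is a vector $h\in\mathbb R^n$, where $h_k$ is the quantity held between sessions $k-1$ and $k$. With $h_0=h_{n+1}=0$, its holder buys $h_{k+1}-h_k$ in session $k$ and earns $\sum_{k=1}^nh_k(\lambda_k-\lambda_{k-1})$. The standard decrement bid is $h=(1,\dots,1)$. A day-ahead purchase that is sold back in session $j$ is $h=e_1+\dots+e_j$, where $e_k$ is the $k$th unit vector.

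\begin{definition}
A \emph{menu of $m$ products} is an $m$-dimensional linear subspace $\cH\subseteq\mathbb R^n$.
\end{definition}

A bidder may thus combine $m$ basic products in any amounts, and each product may be settled against any weighted average of later prices.

\subsection{Sequential Cournot Competition}

\noindent\textbf{Multi-stage Cournot game}\\
\emph{Players}: $L\ge1$ loads with inelastic demands $d_l\ge0$, where $\sum_ld_l=d$, and $V\ge0$ virtual bidders.\\
\emph{Strategies}: in session $0$, each load $l$ bids $q_{l,0}\in\mathbb R$ and each virtual bidder $v$ chooses $h^v\in\cH$, simultaneously. In each session $k=1,\dots,n-1$, the loads observe all earlier bids and simultaneously bid $q_{l,k}\in\mathbb R$. In session $n$, each load buys the rest of its demand.\\
\emph{Costs}: net payments at the prices \eqref{eq:price}.

\smallskip
\emph{Equilibrium} means subgame perfect equilibrium in pure strategies. We do not impose the constraint $q_{l,0}\ge0$ of \cite{ygm}, which does not bind there; see also Remark~\ref{rem:sign}.

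A change of variables removes the individual demands from the game. On $\mathbb R^n$ we use the inner product $\ip{u}{v}:=\sum_{k=1}^nu_kv_k/\alpha_k$ and its norm $\|\cdot\|$. Put $y_k:=\alpha_kR_k$ and $y:=(y_1,\dots,y_n)$. For a player with purchases $q_0,\dots,q_n$, put
\[
r_k:=q_k+\dots+q_n,\qquad x_k:=\alpha_{k-1}r_{k-1}-\alpha_kr_k\quad(k=1,\dots,n).
\]
By \eqref{eq:price}, this player pays
\[
\sum_{k=0}^n\lambda_kq_k=\beta r_0+\sum_{k=0}^n\alpha_k(R_k-R_{k+1})r_k=(\alpha_0d+\beta)r_0-\ip{y}{x}.
\]
Since $r_0$ is fixed, every player maximizes $\ip yx$. For load $l$, choosing $q_{l,k-1}$ is the same as choosing $x_{l,k}\in\mathbb R$. For virtual bidder $v$ we have $x_v=Dh^v$, where $D$ is the invertible map
\[
(Dh)_k:=\alpha_kh_k-\alpha_{k-1}h_{k-1}.
\]
Write $\cC:=D\cH$. From now on $h:=\sum_vh^v$ is the total virtual position, and $z:=Dh\in\cC$. Summing $x_k$ over all players gives
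\begin{equation}\label{eq:dyn}
y_k=y_{k-1}-\sum_{l}x_{l,k}-z_k,\qquad y_0=\alpha_0d .
\end{equation}

To describe the equilibrium, set $\gamma_n:=0$ and define, backward in $k$,
\begin{equation}\label{eq:rho}
\rho_k:=\frac1{L+1-\gamma_k\rho_{k+1}},\qquad \kappa_k:=1+(L-1)\rho_k,\qquad \gamma_{k-1}:=\frac{\alpha_{k-1}}{\alpha_k}\kappa_k .
\end{equation}
Terms multiplied by $\gamma_n$ are read as zero. Let $T$ be the tridiagonal $n\times n$ matrix with $T_{kk}=L+1$, $T_{k,k-1}=-1$ and $T_{k,k+1}=-\gamma_k$. Let $S$ be $T$ with its first row replaced by $(1,0,\dots,0)$. We call a matrix $X$ \emph{positive definite} if $\ip u{Xu}>0$ for all $u\neq0$, without requiring symmetry. The inverse of such a matrix is also positive definite.

\begin{lemma}\label{lem:T}
\begin{enumerate}
\item[(i)] For $k=1,\dots,n$ we have $\frac1{L+1}\le\rho_k\le\frac1L$, $\ 1\le\kappa_k\le2-\frac1L\le L$, and $0\le\gamma_k\rho_{k+1}\le1$.
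\item[(ii)] For $c\in\mathbb R^n$ define $\tilde c_k:=c_k+\gamma_k\rho_{k+1}\tilde c_{k+1}$. If $Tu=c$ or $Su=c$, then $u_k=\rho_k(u_{k-1}+\tilde c_k)$ for $k\ge2$. In the first case $u_1=\rho_1\tilde c_1$, and in the second $u_1=c_1$.
\item[(iii)] Both $T$ and $S$ are positive definite, and
\begin{equation}\label{eq:pd}
\ip u{Tu}\ge\frac{u_1^2}{\alpha_1}+\sum_{k=2}^n\frac{(|u_k|-|u_{k-1}|)^2}{\alpha_k}.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in the appendix. We write $U:=S^{-1}$. The next theorem follows by the usual backward induction for linear-quadratic games \cite{basar}, which the change of variables makes scalar.

\begin{theorem}\label{thm:eq}
For all slopes and every menu, the multi-stage Cournot game has a unique equilibrium. Its pair $(y,z)$ is the unique solution in $\mathbb R^n\times\cC$ of
\begin{align}
Ty+z&=\alpha_0d\,e_1,\label{eq:loads}\\
V\ip yc&=\ip z{Uc}\quad\text{for all }c\in\cC.\label{eq:virt}
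\end{align}
As $V\to\infty$, this pair converges to the unique solution in $\mathbb R^n\times\cC$ of \eqref{eq:loads} and the no-arbitrage condition
\begin{equation}\label{eq:noarb}
\ip yc=0\quad\text{for all }c\in\cC .
\end{equation}
\end{theorem}
\begin{proof}
Fix $z$. We claim the following for $k=n,\dots,1$. Every subgame that starts after session $k-1$ has a unique equilibrium. In it, $y_{k+1}$ is an affine function of $y_k$ with slope $\rho_{k+1}$ if $k<n$. Moreover, the remaining payoff $\sum_{i>k}y_ix_{l,i}/\alpha_i$ of every load is the same quadratic $W_k(y_k)$, and
\begin{equation}\label{eq:W}
\alpha_kW_k'(y_k)=\gamma_ky_{k+1}/L .
\end{equation}
For $k=n$ this holds with $W_n=0$. Assume it for $k$. In session $k-1$, load $l$ maximizes $y_kx_{l,k}/\alpha_k+W_k(y_k)$ subject to \eqref{eq:dyn}. The second derivative in $x_{l,k}$ is $(-2+\gamma_k\rho_{k+1}/L)/\alpha_k<0$. The loads' bids are therefore mutual best responses if and only if
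\begin{equation}\label{eq:foc}
x_{l,k}=y_k-\gamma_ky_{k+1}/L\quad\text{for all }l .
\end{equation}
Inserting this in \eqref{eq:dyn} gives $(L+1)y_k-\gamma_ky_{k+1}=y_{k-1}-z_k$, which is row $k$ of \eqref{eq:loads}. The left side is affine in $y_k$ with slope $1/\rho_k$. Hence $y_k$ and $x_{l,k}$ are uniquely determined affine functions of $y_{k-1}$, with slopes $\rho_k$ and $(1-\rho_k)/L$. For $k\ge2$, differentiate $W_{k-1}=y_kx_{l,k}/\alpha_k+W_k$ and use $\alpha_kW_k'=y_k-x_{l,k}$ to get
\[
\alpha_kW_{k-1}'(y_{k-1})=\rho_kx_{l,k}+\frac{1-\rho_k}{L}\,y_k+\rho_k(y_k-x_{l,k})=\frac{\kappa_ky_k}{L}.
\]
This is \eqref{eq:W} for $k-1$, and the claim follows. The step $k=1$ shows that, given $z$, the loads' day-ahead bids are best responses exactly when \eqref{eq:foc} holds for $k=1$. This yields the first row of \eqref{eq:loads}.

Now let virtual bidder $v$ change $x_v$ by $c\in\cC$. The loads' day-ahead bids stay fixed, so $y_1$ changes by $-c_1$. Rows $2,\dots,n$ of \eqref{eq:loads} continue to hold with $z+c$ in place of $z$. Thus $y$ changes by $-Uc$, and the bidder earns $\ip{y-Uc}{x_v+c}$. This is strictly concave in $c$, so $x_v$ is a best response if and only if $\ip yc=\ip{x_v}{Uc}$ for all $c\in\cC$. Subtracting the conditions of two bidders $v,v'$ and taking $c=x_v-x_{v'}$ shows that $x_v=x_{v'}$. For $V\ge1$ the conditions are therefore equivalent to $x_v=z/V$ and \eqref{eq:virt}. For $V=0$, \eqref{eq:virt} says that $z=0$.

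Finally, for $V\ge1$ we eliminate $y$ and obtain
\begin{equation}\label{eq:z}
\ip{T^{-1}z}c+\frac1V\ip z{Uc}=\alpha_0d\,\ip{T^{-1}e_1}c\quad\text{for all }c\in\cC .
\end{equation}
The left side is a positive definite bilinear form on $\cC$ for every value $1/V\ge0$. The solution is thus unique and continuous in $1/V$, including at $1/V=0$.
\end{proof}

We write $\ell_V(\alpha,\cH)$ for the equilibrium loss, and use $V=\infty$ for the limit. It depends on the loads only through their number $L$. For $n=1$ and $\cH=\mathbb R$, Theorem~\ref{thm:eq} gives $y_1=\alpha_0d/(L+V+1)$ and recovers \eqref{eq:two}.

\subsection{The Product That Restores Efficiency}

Define the \emph{flexibility product} $h^*:=(1/\alpha_1,\dots,1/\alpha_n)$. Its holder buys day-ahead and sells back in each later session in proportion to the flexibility of the generators for which that session is the last.

\begin{theorem}\label{thm:index}
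If $h^*\in\cH$, then $\ell_\infty(\alpha,\cH)=0$. If $\alpha_0<\alpha_1<\dots<\alpha_n$, the converse also holds. For the menu spanned by $h^*$ alone,
\[
\ell_V=\frac{\ell_0}{(1+V\rho_1)^2}\le\Big(\frac{L+1}{L+V+1}\Big)^2\ell_0 .
\]
\end{theorem}
\begin{proof}
We have $Dh^*=e_1$. If $h^*\in\cH$, then $y=0$ and $z=\alpha_0d\,e_1$ solve \eqref{eq:loads} and \eqref{eq:noarb}. Conversely, if the slopes increase strictly and $\ell_\infty=0$, then $y=0$ by \eqref{eq:loss}. Then \eqref{eq:loads} gives $e_1\in\cC$, that is, $h^*\in\cH$.

For the last statement write $z=\zeta e_1$. Then $y=(\alpha_0d-\zeta)T^{-1}e_1$, so $y_1=\rho_1(\alpha_0d-\zeta)$ by Lemma~\ref{lem:T}(ii). Condition \eqref{eq:virt} reads $Vy_1=\zeta$. Hence $\alpha_0d-\zeta=\alpha_0d/(1+V\rho_1)$, and $y$ equals its value at $V=0$ divided by $1+V\rho_1$.
\end{proof}

\begin{remark}
When $y=0$, \eqref{eq:foc} gives $x_l=0$, so load $l$ enters session $k$ with $\alpha_0d_l/\alpha_k$ still to buy. For $n=1$ this is the limit of the reduced day-ahead purchase in \cite[Remark~5]{ygm}. Virtual positions must offset the postponed demand in every session. With two settlements there is one number to offset, and the decrement bid is a multiple of $h^*$ whatever the costs are. With more settlements there is a whole schedule to offset, and it depends on the costs.
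\end{remark}

\section{The Limits of Virtual Bidding}\label{sec:limits}

Products are normally written into market rules, whereas the available generators change from hour to hour. We therefore judge a fixed menu by its worst-case loss
\[
\Lambda_V(\cH):=\sup_{0<\alpha_0\le\dots\le\alpha_n}\ell_V(\alpha,\cH).
\]
By continuity, restricting to strictly increasing slopes gives the same supremum.

\subsection{Fixed Menus}

The complete menu $\mathbb R^n$ has $\Lambda_\infty=0$ by Theorem~\ref{thm:index}. Our main result concerns all other menus. Let $\cH_m:=\operatorname{span}(e_1,\dots,e_m)$ be the menu of day-ahead bids settled in sessions $1,\dots,m$.

\begin{theorem}\label{thm:main}
Let $L\ge1$ and $0\le m<n$. Every menu $\cH$ of $m$ products satisfies
\begin{equation}\label{eq:lower}
\Lambda_\infty(\cH)\ge\frac1{4\,[(L+1)^2+mL(L-1)]},
\end{equation}
while
\begin{equation}\label{eq:upper}
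\Lambda_\infty(\cH_m)\le\frac1{4\,[L^2+m(L-1)^2]} .
\end{equation}
\end{theorem}

We prepare the proof with two identities and a lemma. Add rows $1,\dots,j$ of \eqref{eq:loads}. Since $\gamma_ky_{k+1}=\alpha_k\kappa_{k+1}R_{k+1}$ and $z_1+\dots+z_j=\alpha_jh_j$, we obtain
\begin{equation}\label{eq:sum}
(L+1)y_j-\gamma_jy_{j+1}+\sum_{k=1}^{j-1}\alpha_k\big(LR_k-\kappa_{k+1}R_{k+1}\big)=\alpha_0d-\alpha_jh_j .
\end{equation}
The differences $L-\kappa_k=(L-1)(1-\rho_k)$ are bounded by Lemma~\ref{lem:T}(i):
\begin{equation}\label{eq:kappa}
\frac{(L-1)^2}{L}\le L-\kappa_k\le\frac{L(L-1)}{L+1}.
\end{equation}
Next, for $A>0$ and $B\ge0$, the inequality of arithmetic and geometric means applied to $A+\theta B=(1-\theta)A+\theta(A+B)$ gives
\begin{equation}\label{eq:amgm}
\max_{0\le\theta\le1}\frac{\theta(1-\theta)}{(A+\theta B)^2}=\frac1{4A(A+B)},\qquad\text{attained at }\theta=\frac A{2A+B}.
\end{equation}
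The lemma says that virtual bidders carry almost nothing into sessions with very little flexibility.

\begin{lemma}\label{lem:thin}
Fix a menu and $V\in\{0,1,\dots,\infty\}$. For all slopes,
\begin{equation}\label{eq:energy}
\ip y{Ty}\le\alpha_0d\,\ip y{e_1}\qquad\text{and}\qquad0\le y_1\le\alpha_0d .
\end{equation}
Now fix $d$, an index $1\le j\le n$ and $\alpha_0,\dots,\alpha_j$, and let $\alpha_{j+1}=\dots=\alpha_n=M\to\infty$. Then $h$ stays bounded, $\gamma_jy_{j+1}\to0$, and $h_k\to0$ and $R_k\to0$ for $k>j$.
\end{lemma}
\begin{proof}
We have $\ip yz\ge0$. This follows by taking $c=z$ in \eqref{eq:virt} or \eqref{eq:noarb} if $V\ge1$, and from $z=0$ if $V=0$. Pairing \eqref{eq:loads} with $y$ gives the first inequality in \eqref{eq:energy}. Together with \eqref{eq:pd} it yields $y_1^2\le\alpha_0dy_1$, which is the second, and then
\[
(|y_k|-|y_{k-1}|)^2\le\alpha_k(\alpha_0d)^2/\alpha_1\qquad(k\ge2).
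\]
So $y_k=O(1)$ for $k\le j$ and $y_k=O(\sqrt M)$ for $k>j$. Since $\gamma_j\le2\alpha_j/M$, we get $\gamma_jy_{j+1}\to0$. All $\gamma_k$ are at most $2$, so \eqref{eq:loads} gives $z_k=O(1)$ for $k\le j$ and $z_k=O(\sqrt M)$ for $k>j$. The remaining claims follow from $h_k=(z_1+\dots+z_k)/\alpha_k$ and $R_k=y_k/\alpha_k$.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
If $e_1,\dots,e_{j-1}\in\cH$, then \eqref{eq:noarb} applied to $De_k=\alpha_k(e_k-e_{k+1})$ for $k<j$ gives
\begin{equation}\label{eq:flat}
R_1=\dots=R_j .
\end{equation}

\emph{Lower bound.} Let $j$ be the smallest index with $e_j\notin\cH$. Then $j\le m+1\le n$. Put
\[
A:=L+1,\qquad B:=\frac{mL(L-1)}{L+1},\qquad\theta:=\frac A{2A+B},
\]
and choose the slopes
\begin{equation}\label{eq:hard}
\alpha_0=\dots=\alpha_{j-1}=1,\qquad\alpha_j=1/\theta,\qquad\alpha_{j+1}=\dots=\alpha_n=M .
\end{equation}
Let $M\to\infty$. By Lemma~\ref{lem:thin}, $h$ is bounded, and each of its limit points lies in $\cH$ and vanishes beyond coordinate $j$. If such a point had a nonzero $j$th coordinate, subtracting multiples of $e_1,\dots,e_{j-1}$ would show that $e_j\in\cH$. Hence $h_j\to0$, and \eqref{eq:sum} becomes
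\begin{equation}\label{eq:sumhard}
\frac A\theta R_j+\sum_{k=1}^{j-1}\big(LR_k-\kappa_{k+1}R_{k+1}\big)=d+o(1).
\end{equation}
So far the argument holds for every $V$. For $V=\infty$, \eqref{eq:flat} turns the sum into $B_MR_j$, where $B_M:=\sum_{k=1}^{j-1}(L-\kappa_{k+1})$ lies in $[0,B]$ by \eqref{eq:kappa}. Thus $R_j\ge\theta d/(A+\theta B)-o(1)$. Keeping only term $j$ of \eqref{eq:loss} and using \eqref{eq:amgm},
\[
\ell_\infty\ge\Big(\frac1\theta-1\Big)\frac{R_j^2}{d^2}\ge\frac{\theta(1-\theta)}{(A+\theta B)^2}-o(1)=\frac1{4A(A+B)}-o(1).
\]
Since $A(A+B)=(L+1)^2+mL(L-1)$, this proves \eqref{eq:lower}.

\emph{Upper bound.} Take $\cH=\cH_m$, $j=m+1$ and arbitrary slopes. Then $h_k=0$ for $k\ge j$, so $z_k=0$ for $k>j$. Lemma~\ref{lem:T}(ii) gives $y_{k+1}=\rho_{k+1}y_k$ for $j\le k<n$. Equivalently, $R_{k+1}=t_kR_k$, where $t_k:=\alpha_k\rho_{k+1}/\alpha_{k+1}\le1/L$. For $j\le k\le n$ we may therefore write
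\[
\alpha_kR_k^2+\sum_{i=k+1}^n(\alpha_i-\alpha_{i-1})R_i^2=\sigma_k\alpha_kR_k^2,
\qquad\text{where}\quad\sigma_n=1,\quad\sigma_k=1+t_k\rho_{k+1}\sigma_{k+1}-t_k^2\ge1 .
\]
We claim that $L\sigma_k\le1/\rho_k$. This is clear for $k=n$. If it holds for $k+1$, then $L\sigma_k\le L+t_k-Lt_k^2$. Also $1/\rho_k=L+1-\kappa_{k+1}t_k\ge L+1-Lt_k$. Hence
\[
1/\rho_k-L\sigma_k\ge1-(L+1)t_k+Lt_k^2=(1-t_k)(1-Lt_k)\ge0,
\]
which proves the claim.

By \eqref{eq:flat} and $(L+1)y_j-\gamma_jy_{j+1}=y_j/\rho_j$, identity \eqref{eq:sum} reads
\[
R_j\Big(\frac{\alpha_j}{\rho_j}+\sum_{k=1}^m\alpha_k(L-\kappa_{k+1})\Big)=\alpha_0d .
\]
Put $\phi:=\alpha_0/(\sigma_j\alpha_j)\in(0,1]$ and $B':=m(L-1)^2/L$. The claim and \eqref{eq:kappa} give $0<R_j\le\phi d/(L+\phi B')$. By \eqref{eq:flat}, the first $j$ terms of \eqref{eq:loss} telescope, and so
\[
\ell_\infty=\frac{(\sigma_j\alpha_j-\alpha_0)R_j^2}{\alpha_0d^2}\le\frac{\phi(1-\phi)}{(L+\phi B')^2}\le\frac1{4L(L+B')} .
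\]
This is \eqref{eq:upper}. \hfill$\blacksquare$

\begin{remark}
The two bounds differ by a factor of at most $(1+1/L)^2$. Compared with a two-stage market that has no virtual bidders at all, unlimited competition in $m<n$ products improves the worst case by a factor of at most $m+1$. With a single load it brings no improvement. Only the $n$th product takes the worst case to zero.
\end{remark}

The loss need not decrease in $V$, as Section~\ref{sec:dec} will show, so a designer might try to limit the number of virtual bidders. This cannot change the order of the bound.

\begin{theorem}\label{thm:finite}
Let $L\ge1$ and $0\le m<n$. For every menu $\cH$ of $m$ products and every finite $V\ge0$,
\[
\Lambda_V(\cH)\ge\frac{10^{-4}}{(L+1)^2+mL(L-1)} .
\]
\end{theorem}

The proof is in the appendix. We have not tried to optimize the constant.

\subsection{The Standard Decrement Bid}\label{sec:dec}

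The slopes \eqref{eq:hard} may include sessions with almost no flexibility. The standard product fails without such extremes. Keep the two generator classes of \cite{ygm}, with the fast class holding a share $\theta$ of the flexibility, and let the slow class be rescheduled in every session before real time. Write $\Gamma_n:=1+L+\dots+L^n$.

\begin{theorem}\label{thm:dec}
Let $n\ge2$ and $0<\theta<1$. Let $\alpha_0=\dots=\alpha_{n-1}=1$ and $\alpha_n=1/\theta$, and let $\cH$ be spanned by $(1,\dots,1)$. Then $\lambda_n-\lambda_0\to0$ as $V\to\infty$, and
\[
\ell_0\le\frac{\theta(1-\theta)}{\Gamma_n^2},\qquad\qquad\ell_\infty\ge\frac{\theta(1-\theta)^3}{(L+1)^2}.
\]
For every finite $V\ge1$,
\[
\ell_V\ge\theta(1-\theta)\,\max\Big\{0,\ \frac{(1-\theta)V}{(L+1)(L+V+1)}-\frac1{\Gamma_n}\Big\}^2 .
\]
\end{theorem}
\begin{proof}
Here $\ell=\theta(1-\theta)(y_n/d)^2$, and $z=\zeta c$ for a scalar $\zeta$, where $c:=e_1+(1/\theta-1)e_n$. The spread is $\lambda_n-\lambda_0=\ip yc$, which tends to zero by \eqref{eq:noarb}.

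\emph{No virtual bidders.} Lemma~\ref{lem:T}(ii) gives $y_n=\rho_1\cdots\rho_nd$. We have $\gamma_k\le L$ and $\Gamma_{i+1}=(L+1)\Gamma_i-L\Gamma_{i-1}$, so induction in \eqref{eq:rho} gives $\rho_{n-i}\le\Gamma_i/\Gamma_{i+1}$. Hence $0<y_n\le d/\Gamma_n$.

\emph{The limit $V=\infty$.} Put $w:=-y_n$. Then $R_n=-\theta w$, and $\ip yc=0$ gives $R_1=(1-\theta)w$. The rows $1<k<n$ of \eqref{eq:loads} read
\[
(L+1)R_k=R_{k-1}+\kappa_{k+1}R_{k+1}.
\]
It follows that $R_1,\dots,R_n$ all lie in the interval with endpoints $R_1$ and $R_n$, which contains $0$. Indeed, suppose that their maximum lay above this interval, and let $k$ be the first index attaining it. Then $R_k>0$ and $(L+1)R_k<(1+\kappa_{k+1})R_k\le(L+1)R_k$, which is impossible. The minimum is treated in the same way.

Eliminating $\zeta$ between rows $1$ and $n$ gives
\[
d=(L+1)(1-\theta)w-\kappa_2R_2+\frac\theta{1-\theta}\big((L+1)w+R_{n-1}\big).
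\]
Since $d>0$, we have $w\ne0$, and both $R_2/w$ and $R_{n-1}/w$ lie in $[-\theta,1-\theta]$. Using $\kappa_2\le L$, we find
\[
0<\frac dw\le(L+1)(1-\theta)+L\theta+\frac{\theta(L+1)}{1-\theta}+\theta=\frac{L+1}{1-\theta}.
\]
Thus $-y_n\ge(1-\theta)d/(L+1)$.

\emph{Finite $V$.} Let $u:=Uc$ and $v:=T^{-1}c$. By \eqref{eq:z}, $\zeta$ is its limiting value multiplied by
\[
\phi:=\frac{V}{V+\ip uc/\ip vc}\in(0,1).
\]
So $y$ is $\phi$ times its value at $V=\infty$ plus $1-\phi$ times its value at $V=0$. In Lemma~\ref{lem:T}(ii) we have $\tilde c_k\ge c_k\ge0$, so $u_1=1\le(L+1)v_1$. Induction then gives $u_k\le(L+1)v_k$ for all $k$. Hence $\phi\ge V/(L+V+1)$. The last bound now follows from $-y_n/d\ge\phi(1-\theta)/(L+1)-1/\Gamma_n$.
\end{proof}

\begin{remark}
Without virtual bidders, adding sessions drives this loss to zero, much as in \cite{allaz}. Without intraday sessions, adding virtual bidders does the same by \eqref{eq:two}. With both, at least a fraction $(1-\theta)^2$ of the original loss $\theta(1-\theta)/(L+1)^2$ remains as $V\to\infty$, and
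\[
\frac{\ell_\infty}{\ell_0}\ge\frac{(1-\theta)^2\,\Gamma_n^2}{(L+1)^2}\ge(1-\theta)^2L^{2(n-1)}.
\]
The error also changes sign. In the limit $R_n<0$, so slow generators are overscheduled, although the day-ahead and real-time prices agree.
\end{remark}

\begin{remark}\label{rem:sign}
By \eqref{eq:foc}, for $n\ge2$ the day-ahead bid of load $l$ is $q_{l,0}=(1-\alpha_0/\alpha_1)d_l+R_1-\kappa_2R_2/L$. In the equilibria of Theorem~\ref{thm:dec}, and in the limits used for \eqref{eq:lower} with $M$ large, we have $R_1>0$ and $R_2\le R_1$. These examples therefore satisfy the constraint $q_{l,0}\ge0$ of \cite{ygm}.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

A small instance of Theorem~\ref{thm:dec} can be checked by hand. Take one slow and one fast generator, each with cost $g^2$, one intraday session, and two loads of $17$ units each. Then $\alpha=(1,1,2)$ and the efficient price is $34$. In the limit $V\to\infty$, virtual bidders hold $21$ units, and each load buys $5$, $3$ and $9$ units in the three sessions. The prices are $31$, $37$ and $31$. The spread between day-ahead and real-time prices is zero, yet the excess cost is $4.5$. Without virtual bidders it is about $2.08$.

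The slopes estimated from New York ISO data in \cite{ygm} have the ratio $\theta=2.4535/5.2658\approx0.466$. With this ratio and three loads, Theorem~\ref{thm:dec} gives $\ell_\infty\ge0.44\%$. The ratio $\ell_\infty/\ell_0$ exceeds $3$ with one intraday session and exceeds $260$ with three. These figures describe the model at a realistic slope ratio and are not estimates for the New York market.

\section{Concluding Remarks}\label{sec:end}

The efficiency of virtual bidding in \cite{ygm} rests on the fact that one product completes a two-stage market. With more stages, every incomplete menu that is fixed independently of costs leaves a positive worst-case loss. We have determined the smallest such loss in the competitive limit within a factor $(1+1/L)^2$.

The lower bounds can be avoided in three ways. The operator can offer all $n$ products, or index one product to generator flexibility as in Theorem~\ref{thm:index}. It can also let financial participants bid afresh in every session. They then act as loads with zero demand, and \eqref{eq:upper} with $m=0$ bounds the loss by $1/(4(L+V)^2)$. Our analysis does not cover uncertainty, network or output constraints, strategic generators, or designs in which financial participants bid afresh in only some of the sessions.

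\appendix

\section*{Proof of Lemma \ref{lem:T}}

(i) We use backward induction, starting from $\gamma_n=0$. If $0\le\gamma_k\rho_{k+1}\le1$, then $\frac1{L+1}\le\rho_k\le\frac1L$, and so $1\le\kappa_k\le2-\frac1L\le L$. It follows that $0\le\gamma_{k-1}\rho_k\le\kappa_k\rho_k\le1$.

(ii) For $k\ge2$, row $k$ of either system is $(L+1)u_k-u_{k-1}-\gamma_ku_{k+1}=c_k$. For $k=n$ this is the stated formula. For $k<n$, substituting $u_{k+1}=\rho_{k+1}(u_k+\tilde c_{k+1})$ gives $u_k/\rho_k=u_{k-1}+\tilde c_k$. The first row of $T$ is handled in the same way, without the term $u_{k-1}$. The first row of $S$ says that $u_1=c_1$.

(iii) Since $\gamma_{k-1}/\alpha_{k-1}=\kappa_k/\alpha_k$,
\begin{equation}\label{eq:form}
\ip u{Tu}=(L+1)\|u\|^2-\sum_{k=2}^n(1+\kappa_k)\frac{u_{k-1}u_k}{\alpha_k}.
\end{equation}
Let $P:=\sum_{k=2}^n|u_{k-1}u_k|/\alpha_k$. By (i), $\ip u{Tu}\ge(L+1)(\|u\|^2-P)$. Expanding the squares and using $\alpha_{k-1}\le\alpha_k$ shows that the right side of \eqref{eq:pd} is at most $2(\|u\|^2-P)$. As $L+1\ge2$, this proves \eqref{eq:pd}, whose right side vanishes only at $u=0$.

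For $n=1$ we have $S=1$. For $n\ge2$, $\ip u{Su}$ equals $u_1^2/\alpha_1-u_1u_2/\alpha_2$ plus the form \eqref{eq:form} on the indices $2,\dots,n$. Applying the preceding argument to that form gives
\[
\ip u{Su}\ge\frac{u_1^2}{2\alpha_1}+\frac{u_2^2}{2\alpha_2}+\sum_{k=3}^n\frac{(|u_k|-|u_{k-1}|)^2}{\alpha_k},
\]
which is positive for $u\ne0$. \hfill$\blacksquare$

\section*{Proof of Theorem \ref{thm:finite}}

Take $j,A,B,\theta$ and $B_M$ from the proof of \eqref{eq:lower}, and put $N:=A(A+B)=(L+1)^2+mL(L-1)$. If $j=1$, the sum in \eqref{eq:sumhard} is empty, and that proof gives $\Lambda_V\ge1/(4N)$ for every $V$. Assume now that $j\ge2$, so that $e_1\in\cH$ and $n\ge2$.

\emph{Case 1: $V<40\sqrt N$.} Take $\alpha_0=1$, $\alpha_1=2$ and $\alpha_2=\dots=\alpha_n=M\to\infty$. The vector $c=e_1-e_2$ lies in $\cC$, and $Uc=e_1$ because $Se_1=c$. So \eqref{eq:virt} gives $z_1=2V(R_1-R_2)$. By Lemma~\ref{lem:thin} with index $1$, both $R_2$ and $\gamma_1y_2$ tend to zero. The first row of \eqref{eq:loads} then gives $2(L+V+1)R_1\to d$. Since $\ell_V\ge R_1^2/d^2$ and $L+1\le\sqrt N$,
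\[
\Lambda_V\ge\frac1{4(L+V+1)^2}\ge\frac1{4\cdot41^2N}>\frac{10^{-4}}N .
\]

\emph{Case 2: $V\ge40\sqrt N$.} Take the slopes \eqref{eq:hard}, for which $\alpha_0=\alpha_1=1$. Define $c$ by
\[
c_1=L,\qquad c_k=L-\kappa_k\ \ (1<k<j),\qquad c_j=-\sum_{k<j}c_k,\qquad c_k=0\ \ (k>j).
\]
The partial sums of $c$ vanish from index $j$ on. Hence $D^{-1}c\in\operatorname{span}(e_1,\dots,e_{j-1})$, and $c\in\cC$. Since $\ip yc=\sum_kc_kR_k$, equation \eqref{eq:sumhard} can be written as
\begin{equation}\label{eq:pert}
\Big(\frac A\theta+B_M\Big)R_j=d-\ip yc+o(1).
\end{equation}
We show below that, for all $M$,
\begin{equation}\label{eq:err}
|\ip yc|\le37\sqrt N\,d/V .
\end{equation}
The right side of \eqref{eq:pert} is then at least $3d/40-o(1)$. The last step in the proof of \eqref{eq:lower} gives $\Lambda_V\ge(3/40)^2/(4N)>10^{-4}/N$, as required.

\emph{Proof of \eqref{eq:err} for $L\ge2$.} We have $1+\kappa_k\le3-1/L$ and $2|u_{k-1}u_k|/\alpha_k\le u_{k-1}^2/\alpha_{k-1}+u_k^2/\alpha_k$. Applying these to \eqref{eq:form} and to the corresponding expression for $S$ gives
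\[
\ip u{Tu}\ge\frac{(L-1)^2}L\|u\|^2\ge\frac L4\|u\|^2,\qquad\ip u{Su}\ge\frac12\|u\|^2 .
\]
Thus $\|U\|\le2$, and \eqref{eq:energy} with $\|e_1\|=1$ gives $\|y\|\le4d/L$. The diagonal, subdiagonal and superdiagonal parts of $T$ have operator norms at most $L+1$, $1$ and $2$. So $\|T\|\le L+4\le3L$, and $\|z\|\le13d$ by \eqref{eq:loads}.

By \eqref{eq:kappa}, $\sum_{k<j}c_k^2\le L^2+m(L-1)^2\le N$ and $|c_j|\le A+B$. Therefore $\|c\|^2\le N+\theta(A+B)^2\le2N$. Now \eqref{eq:virt} gives
\[
V|\ip yc|\le\|z\|\,\|U\|\,\|c\|\le26\sqrt{2N}\,d\le37\sqrt N\,d .
\]

\emph{Proof of \eqref{eq:err} for $L=1$.} All $\kappa_k$ equal $1$, so $c=e_1-e_j$ and $T$ is self-adjoint for $\ip\cdot\cdot$. Let $u:=Uc$. Lemma~\ref{lem:T} gives $u_1=1$, $\tilde c_2\in[-1,0]$ and $u_2=\rho_2(1+\tilde c_2)\in[0,1]$. Since $T$ and $S$ differ only in their first row, $Tu=c+\eta e_1$ with $\eta:=1-\gamma_1u_2\in[0,1]$. By \eqref{eq:loads} and \eqref{eq:virt},
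\[
V\ip yc=\ip{d\,e_1-Ty}u=d-\ip yc-\eta y_1 .
\]
As $0\le y_1\le d$ by \eqref{eq:energy}, we conclude that $0\le\ip yc\le d/(V+1)$. \hfill$\blacksquare$

\end{document}
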